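# Worst-Case Outlier Removal with a Single Missing Node: The Semidefinite Constraint Is Worth at Most One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sremac, Wang, Wolkowicz and Pettersson detect outliers in single source localization by an $\ell_1$ fit over a face of the semidefinite cone. They report that the semidefinite constraint helps greatly. We determine how far this approach can be improved in the worst case, for $n$ sensors in $\mathbb R^r$, $r\ge2$, when the uncorrupted measurements are exact. We allow any sensor layout, any separable convex loss on the squared distances, and any valid constraint, including the rank constraint.

On an open set of source positions, no such model corrects more outliers than $\ell_1$ decoding of the best real code of length $n$ and dimension $r$. On a bounded set, a semidefinite model with distant sensors attains this bound. If the constraint is dropped, or if the source may be anywhere, the exact answer is given by codes of dimension $r+1$, which are asymptotically strictly worse. For a bounded open set in the plane, the optimum is $\lceil n/3\rceil-1$ outliers.

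With the original $\ell_1$ loss the constraint adds nothing to this guarantee. For $n\ge2r+2$ sensors in general position, and for every source, some set of at most $\lfloor n/4\rfloor+1$ overestimated distances escapes detection entirely. We also give sharp or nearly sharp bounds for outliers of prescribed signs when the source may be anywhere.

**Keywords:** single source localization, outliers, Euclidean distance matrix, semidefinite programming, facial reduction, $\ell_1$ decoding.

**AMS subject classifications:** 90C22, 15A83, 62F35, 94B65

## 1 Introduction

We consider the *single source localization problem with outliers*. Each of $n$ sensors at known positions in $\mathbb R^r$ reports its distance to an unknown source, and some of the reports are wrong. For instance, a sensor that receives only an echo reports a distance that is too long.

Sremac, Wang, Wolkowicz and Pettersson [14] treat localization as a Euclidean distance matrix problem with one missing node. Facial reduction leaves a semidefinite variable of order $r+1$; see also [13]. To find outliers, they minimize the $\ell_1$ norm of the residual and discard the sensors whose residuals are large [14, Section 3.1.5]. In their experiments the semidefinite constraint makes this procedure much more successful, but the guarantees that they quote ignore the constraint. We ask how much the constraint can add to a guarantee, even if the sensor layout and the loss are redesigned around it.

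Without the constraint, the problem is close to $\ell_1$ regression and $\ell_1$ decoding [5]. The breakdown of such estimators at a fixed design is studied in [9, 11]. The ceiling of one quarter for unweighted $\ell_1$ regression with an intercept is due to Ellis and Morgenthaler [7], and weights are used to improve a given design in [8]. For Gaussian codes the sharp error fraction is about $0.239$ [6]. Picard and Weiss [12] bound the number of outliers that a linear program identifies in source localization. For a semidefinite $\ell_1$ model, a sharp threshold is known in phase retrieval with Gaussian measurements [10]. In contrast, we optimize over all layouts, convex losses and constraints at once.

Our main result, Theorem 3.1, says that constraints save at most one dimension. The semidefinite constraint saves exactly one when the source is confined to a bounded open set. The model that attains this uses a very asymmetric loss. We show that the symmetric loss of [14] forfeits the saving. All of our bounds concern adversarial outliers, so they do not contradict the experiments of [14], where the outliers are random.

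### 1.1 Outline

Section 1.2 fixes notation. In Section 2 we define the models and give conditions for exact recovery. The main theorem and its planar case are proved in Section 3. Section 4 treats the $\ell_1$ model and the removal algorithm of [14]. Outliers of prescribed signs are the subject of Section 5.

### 1.2 Preliminaries

We write $\mathcal S^d$ for the symmetric matrices of order $d$, and $\mathcal S^d_+$ for the positive semidefinite ones. We set $t^+:=\max(t,0)$ and $t^-:=\max(-t,0)$. The sum of the $k$ largest entries of a vector $t$ is $\operatorname{top}_k(t)$.

Vectors $v_1,\dots,v_n\in\mathbb R^d$ form a *code that corrects $k$ errors* if
$$\sum_{i\in E}|u^Tv_i|<\sum_{i\notin E}|u^Tv_i|\qquad\text{for all }u\ne0\text{ and }|E|\le k.\tag{1.1}$$
This is the usual condition for $\ell_1$ decoding to recover $u$ from the numbers $u^Tv_i$ after any $k$ of them have been altered. It is preserved by sign changes and by small perturbations of the $v_i$. For $n\ge d$, let $c(n,d)$ be the largest $k$ for which such a code exists.

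## 2 Convex Loss Formulation

Let $p^1,\dots,p^n\in\mathbb R^r$ be the sensors and let $x$ be the source. The measured squared distances are
$$y_i=\|p^i-x\|^2+e_i\ \ge 0 .$$
Sensor $i$ is a *long outlier* if $e_i>0$, and a *short outlier* if $e_i<0$.

For $R\in\mathcal S^{r+1}$, let $Q$ be its leading $r\times r$ block. Define
$$q_R(p):=\begin{pmatrix}p\\-1\end{pmatrix}^TR\begin{pmatrix}p\\-1\end{pmatrix},\qquad R_x:=\begin{bmatrix}I&x\\x^T&\|x\|^2\end{bmatrix}.$$
In the facial parametrization [14, (3.10)], the matrix $R$ assigns the squared distance $(p^i-p^j)^TQ(p^i-p^j)$ to sensors $i$ and $j$. It assigns $q_R(p^i)$ to sensor $i$ and the source. The true configuration is $R_x$, for which $q_{R_x}(p)=\|p-x\|^2$. We study the models
$$\boxed{\ \min_{R\in\mathcal C}\ \Phi(R):=\Psi(Q-I)+\sum_{i=1}^n\varphi_i\big(y_i-q_R(p^i)\big),\ }\tag{2.1}$$
where $\Psi(M):=\sum_{i<j}|(p^i-p^j)^TM(p^i-p^j)|$.

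**Assumption 2.1.** *We always require that:*

1. *$r\ge2$ and the sensors affinely span $\mathbb R^r$;*
2. *each $\varphi_i:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$;*
3. *$\mathcal C\subseteq\mathcal S^{r+1}$ contains $R_x$ for every $x\in\mathbb R^r$.*

By Item 1 and polarization, $\Psi$ is a norm on $\mathcal S^r$. The choice $\varphi_i=|\cdot|$, $\mathcal C=\mathcal S^{r+1}_+$ is the program [14, (3.35)], up to a factor of two. We call it the *original model*. Item 3 also allows the constraints $\operatorname{rank}R\le r$ and $Q=I$, as well as no constraint at all.

**Definition 2.2.** A *pattern* is a pair $E=(E_+,E_-)$ of subsets of $\{1,\dots,n\}$. The model *corrects $E$ on* $\Omega\subseteq\mathbb R^r$ if $R_x$ is the unique minimizer of (2.1) whenever $x\in\Omega$, all long outliers lie in $E_+$, and all short outliers lie in $E_-$. It *corrects $k$ outliers* if it corrects every pattern with $E_+=E_-$ of size at most $k$. We identify such a pattern with the set $E_+$.

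### 2.1 The Margin

Given *slopes* $a_i,b_i>0$, let $w_i:=a_i+b_i$. For an affine function $f$ on $\mathbb R^r$, write $f_i:=f(p^i)$. We define the *margin*
$$m_E(f):=\sum_{i=1}^n\big(b_if_i^++a_if_i^-\big)-\sum_{i\in E_+}w_if_i^+-\sum_{i\in E_-}w_if_i^-.\tag{2.2}$$
It is continuous and positively homogeneous in $f$. It is also linear near each of the constant functions $\pm1$, and each of these is the average of two nearby nonconstant functions. Hence
$$m_E(f)>0\text{ for all nonconstant }f\quad\Longrightarrow\quad m_E(f)>0\text{ for all }f\neq0.\tag{2.3}$$

Positivity of the margin is a signed version of (1.1). The next lemma shows that it is necessary whatever the constraints are. The reason is that the mirror image of the source in a hyperplane is always feasible.

**Lemma 2.3.** *Suppose that the model corrects $E$ on an open set $\Omega$. Let $z\in\Omega$ and $s>0$ satisfy $\|z-p^i\|^2>2s$ for all $i$. Put $a_i:=\varphi_i(s)/s$ and $b_i:=\varphi_i(-s)/s$. Then:*

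1. *$m_E(f)>0$ for every nonzero affine $f$ with $f(z)=0$.*
2. *If $\Omega=\mathbb R^r$ or $\mathcal C=\mathcal S^{r+1}$, then $m_E(f)>0$ for every nonzero affine $f$.*

*Proof.* Let $x\in\Omega$ satisfy $\|x-p^i\|^2\ge2s$ for all $i$. Let $R\in\mathcal C\setminus\{R_x\}$ have $Q=I$, so that $g:=q_R-q_{R_x}$ is affine. Suppose that $|g_i|\le s$ for all $i$. We claim that $m_E(g)>0$.

Set $e_i:=g_i+s$ if $i\in E_+$ and $g_i>0$. Set $e_i:=g_i-s$ if $i\in E_-$ and $g_i<0$. Set $e_i:=0$ otherwise. These data are nonnegative and follow the pattern. By convexity, in the three respective cases,
$$\varphi_i(e_i-g_i)-\varphi_i(e_i)\ \le\ -a_ig_i^+,\qquad -b_ig_i^-,\qquad b_ig_i^++a_ig_i^- .$$
Summing gives $0<\Phi(R)-\Phi(R_x)\le m_E(g)$, as claimed.

For Item 1, write $f(p)=u^T(p-z)$. Take $x:=z+\tau u$ and $R:=R_{z-\tau u}$. Then $g=4\tau f$, and the claim applies for small $\tau>0$.

For Item 2 with $\mathcal C=\mathcal S^{r+1}$, take $x:=z$ and let $g$ be a small positive multiple of $f$. If instead $\Omega=\mathbb R^r$, note that the zero set of a nonconstant $f$ is unbounded, since $r\ge2$. It therefore contains a point that can replace $z$ in Item 1, with the same $s$. Now use (2.3). □

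**Lemma 2.4.** *Let $\varphi_i(t)=a_it^++b_it^-$ with $0<a_i,b_i\le\kappa$.*

1. *If $\kappa<n/2$ and $m_E(f)>0$ for every nonzero affine $f$, then the model corrects $E$ on $\mathbb R^r$.*
2. *Let $\Omega$ be bounded and $\mathcal C\subseteq\mathcal S^{r+1}_+$. Suppose that $m_E(f)>0$ for every nonzero affine $f$ that is nonnegative at some point of $\Omega$. Then the model corrects $E$ on $\Omega$, provided that $\kappa$ is below a positive constant depending only on $\Omega$ and the sensors.*

*Proof.* Let $M:=Q-I$. For any point $z$ we may write
$$q_R(p)-q_{R_x}(p)=(p-z)^TM(p-z)+f(p)$$
with $f$ affine. For data following $E$, the difference $\varphi_i(e_i-f_i)-\varphi_i(e_i)$ is at least $-a_if_i$ if $e_i>0$. It is at least $b_if_i$ if $e_i<0$, and it equals $b_if_i^++a_if_i^-$ if $e_i=0$. In each case it is at least the contribution of $i$ to (2.2). Since $\varphi_i$ is $\kappa$-Lipschitz,
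$$\Phi(R)-\Phi(R_x)\ \ge\ \Big[\Psi(M)-\kappa\sum_i\big|(p^i-z)^TM(p^i-z)\big|\Big]+m_E(f).\tag{2.4}$$

For Item 1, averaging over $j$ gives a sensor $z=p^j$ for which the sum in (2.4) is at most $2\Psi(M)/n$.

For Item 2, take $z=x$. Then $f(x)=q_R(x)\ge0$, because $R\succeq0$. As $\Psi$ is a norm and $\Omega$ is bounded, the sum in (2.4) is at most $K\Psi(M)$ for a constant $K$. We require $\kappa<1/K$.

In both cases the right side of (2.4) is positive unless $M=0$ and $f=0$, that is, unless $R=R_x$. □

## 3 The Value of the Semidefinite Constraint

Fix $n\ge r+1$. Let $k^*(\Omega,\mathcal C)$ be the largest $k$ for which some layout of $n$ sensors and some losses, as in Assumption 2.1, correct $k$ outliers on $\Omega$.

**Theorem 3.1.** *Let $\Omega\subseteq\mathbb R^r$ be nonempty and open. Then:*

1. *$c(n,r+1)\le k^*(\Omega,\mathcal C)\le c(n,r)$ for every $\mathcal C$.*
2. *If $\mathcal C=\mathcal S^{r+1}$ or $\Omega=\mathbb R^r$, then $k^*(\Omega,\mathcal C)=c(n,r+1)$.*
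3. *If $\mathcal C\subseteq\mathcal S^{r+1}_+$ and $\Omega$ is bounded, then $k^*(\Omega,\mathcal C)=c(n,r)$.*

*Proof.* We begin with the upper bounds. When $E_+=E_-=E$ we have
$$m_E(f)+m_E(-f)=\sum_{i\notin E}w_i|f_i|-\sum_{i\in E}w_i|f_i|.$$
Suppose that a model corrects $k$ outliers on $\Omega$. Choose $z$ and $s$ as in Lemma 2.3, and note that the resulting slopes do not depend on $E$. By Item 1 of that lemma, the vectors $w_i(p^i-z)\in\mathbb R^r$ satisfy (1.1). Thus $k\le c(n,r)$. If $\mathcal C=\mathcal S^{r+1}$ or $\Omega=\mathbb R^r$, then Item 2 of the lemma shows that the vectors $w_i(p^i,1)\in\mathbb R^{r+1}$ satisfy (1.1). Thus $k\le c(n,r+1)$ in these cases.

Next take a code in $\mathbb R^{r+1}$ that corrects $c(n,r+1)$ errors. After a perturbation, sign changes and a common scaling, we have $v_i=a_i(p^i,1)$ with $0<a_i\le1$. Use the sensors $p^i$ and the losses $a_i|\cdot|$. Then (1.1) says that all margins are positive, and Lemma 2.4, Item 1, applies. This proves Items 1 and 2.

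For Item 3, take a code $v_1,\dots,v_n\in\mathbb R^r$ that corrects $k:=c(n,r)$ errors. Choosing $u$ orthogonal to $r-1$ of the vectors in (1.1) shows that $n-r\ge2k$. Since also $n>r$, we have
$$n-r-k\ge1.\tag{3.1}$$

We first balance the code, using the vertex rounding of [1]. Let $\varepsilon$ be a vertex of the nonempty polytope
$$\Big\{\varepsilon\in[-1,1]^n:\ \sum_i\varepsilon_iv_i=0\Big\}.$$
The set $J:=\{i:|\varepsilon_i|<1\}$ has at most $r$ elements. After sign changes of the $v_i$, we may assume that $\varepsilon\ge0$. For $\delta>0$ define
$$(p^i,a_i,b_i):=\begin{cases}(v_i,\ \delta,\ 1),&i\notin J,\\[2pt] \big(v_i/\delta,\ \delta(1-\varepsilon_i)/2,\ \delta(1+\varepsilon_i)/2\big),&i\in J.\end{cases}$$

Let $|E|\le k$ and $f(p)=u^Tp+\theta$. As $\delta\to0$, the margin $m_E(f)$ converges to a positively homogeneous function $\bar m_E(u,\theta)$, uniformly on the unit sphere of pairs $(u,\theta)$. An index $i\notin J$ contributes
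$$(u^Tv_i+\theta)^+\ \text{ if }i\notin E,\qquad -(u^Tv_i+\theta)^-\ \text{ if }i\in E$$
to the limit. The contribution of an index $i\in J$ does not depend on $\theta$. Therefore $\bar m_E$ is nondecreasing in $\theta$.

At $\theta=0$, every index contributes $\pm\frac12|u^Tv_i|+\frac12\varepsilon_iu^Tv_i$, with the minus sign exactly when $i\in E$. The linear terms cancel by the choice of $\varepsilon$. For $u\ne0$ and $\theta\ge0$ we get
$$\bar m_E(u,\theta)\ge\bar m_E(u,0)=\frac12\Big(\sum_{i\notin E}|u^Tv_i|-\sum_{i\in E}|u^Tv_i|\Big)>0.$$
Moreover, $\bar m_E(0,1)\ge n-r-k>0$ by (3.1). So $\bar m_E$ is positive on the closed hemisphere $\theta\ge0$.

By compactness there are $\delta,\gamma>0$ such that $m_E(f)>0$ for all $|E|\le k$ and all nonzero $f$ with $\theta\ge-\gamma\|u\|$. This includes every nonzero $f$ that is nonnegative somewhere in the ball $\|x\|\le\gamma$. In particular no nonzero affine function vanishes at all the sensors, so they affinely span $\mathbb R^r$.

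Finally, dilate the sensors and the ball together until the ball contains $\Omega$. Then multiply all slopes by a small common factor. Both steps preserve the positivity just proved, and Lemma 2.4, Item 2, completes the proof. □

In particular, adding the rank constraint to the semidefinite constraint does not raise the optimum on a bounded open set. At all but $r$ sensors, the loss constructed above essentially penalizes only fitted distances that exceed the measured ones. This is in the spirit of localization by intersecting balls [2].

### 3.1 The Size of the Gain

We now evaluate the planar case and show that one dimension is always worth a positive fraction of the sensors. The lower bounds below come from uniform designs on the circle and the sphere. Such computations are classical in $\ell_1$ regression, see e.g. [7, 9].

**Lemma 3.2.**

1. *$c(n,2)=\lceil n/3\rceil-1$ for $n\ge3$.*
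2. *The limit $\rho_d:=\lim_{n\to\infty}c(n,d)/n$ exists, and $0<\rho_{d+1}<\rho_d$ for all $d\ge1$.*
3. *$\rho_3\ge1-1/\sqrt2$.*

*Proof.* For the upper bound in Item 1, perturb a planar code so that its vectors span distinct lines. Three further lines through the origin cut the plane into three double cones. We choose them so that the corresponding index sets $G_1,G_2,G_3$ have at most $\lceil n/3\rceil$ elements each.

Let $h_1,h_2,h_3$ be nonzero linear forms that vanish on these lines, scaled so that $h_1+h_2+h_3=0$. Label them so that the line of $h_j$ does not bound the $j$th cone. On that cone the other two forms have the same sign, so $|h_j|=\frac12(|h_1|+|h_2|+|h_3|)$. Hence
$$\sum_{j}\sum_{i\in G_j}|h_j(v_i)|=\frac12\sum_j\sum_{i=1}^n|h_j(v_i)|,$$
and (1.1) fails for some $G_j$.

For the lower bound, let $v_i$ be the unit vector at angle $i\pi/n$. Summing consecutive cosines gives, for a unit vector $u$,
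$$\operatorname{top}_k(|u^Tv_i|)\le\frac{\sin(k\pi/2n)}{\sin(\pi/2n)},\qquad\sum_i|u^Tv_i|\ge\frac{\cos(\pi/2n)}{\sin(\pi/2n)}.$$
For $3k\le n-1$ and $\psi:=\pi/6n$, it therefore suffices that $2\sin(\pi/6-\psi)<\cos3\psi$. This is equivalent to $\sin2\psi<\sqrt3/2$, which holds.

We turn to Item 2. Repeating every vector $t$ times turns a code that corrects $k$ errors into one that corrects $tk$, and zero vectors may be appended freely. So the limit exists and equals $\sup_nc(n,d)/n$. Three copies of a basis show that $\rho_d\ge1/(3d)$.

Now let $v_1,\dots,v_n\in\mathbb R^{d+1}$ correct $k$ errors, and consider the norm $N(u):=\frac1n\sum_i|u^Tv_i|$. In an Auerbach basis, the coordinate vectors have norm one and $\|u\|_\infty\le N(u)$. The mean of $\|v_i\|_1$ is then $d+1$, so at least half of the $v_i$ lie in the $\ell_1$ ball of radius $2(d+1)$. Cover this ball by $K=K(d)$ $\ell_1$ balls of radius $\eta:=\rho_d/2$. One of them contains the vectors of an index set $B$ with $|B|\ge n/(2K)$. Let $U$ be a $d$-dimensional subspace orthogonal to its centre. Then
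$$|u^Tv_i|\le\eta N(u)\qquad\text{for }u\in U,\ i\in B.$$

The remaining vectors, viewed as functionals on $U$, cannot correct $g:=\lfloor\rho_d(n-|B|)\rfloor+1$ errors. So there is $u\in U$ with $N(u)=1$ for which the numbers $t_i:=|u^Tv_i|$ satisfy
$$\operatorname{top}_g(t)\ge(n-\eta|B|)/2.$$
On the other hand, $\operatorname{top}_k(t)<n/2$. The other $n-k$ entries sum to more than $n/2$, so each of the $k$ largest exceeds $1/2$. If $k\ge g$, it follows that $n/2>\operatorname{top}_g(t)+(k-g)/2$, and so $k<g+\eta|B|$. This last inequality is trivial if $k<g$. Therefore
$$k\le\rho_dn+1-\eta|B|\le\Big(1-\frac1{4K}\Big)\rho_dn+1,$$
and $\rho_{d+1}<\rho_d$.

For Item 3, draw the $v_i$ independently and uniformly from the unit sphere of $\mathbb R^3$. For a unit vector $u$, the variable $|u^Tv_i|$ is uniform on $[0,1]$. Almost surely,
$$\tfrac1n\operatorname{top}_{\lfloor\rho n\rfloor}(|u^Tv_i|)\to\rho-\rho^2/2,\qquad \tfrac1n\sum_i|u^Tv_i|\to\tfrac12.$$
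The convergence is uniform in $u$, because these functions are $1$-Lipschitz. Thus (1.1) eventually holds with $k=\lfloor\rho n\rfloor$ whenever $\rho<1-1/\sqrt2$. □

**Corollary 3.3.** *Let $\Omega\subseteq\mathbb R^r$ be nonempty, open and bounded. As $n\to\infty$, the semidefinite constraint raises the optimal fraction of correctable outliers from $\rho_{r+1}$ to $\rho_r$. The gain is positive for every $r\ge2$ and tends to zero as $r\to\infty$. In the plane,*
$$k^*(\Omega,\mathcal S^3_+)=\lceil n/3\rceil-1,$$
*and the gain is at most $1/\sqrt2-2/3<0.041$.*

## 4 The $\ell_1$ Model

The gain in Corollary 3.3 comes from an asymmetric loss. For weighted $\ell_1$ losses there is no gain on any layout.

**Theorem 4.1.** *Let $\varphi_i=a_i|\cdot|$ with $0<a_i\le1$. Suppose that, for some $\mathcal C$, the model corrects $k$ outliers on a nonempty open set $\Omega$. Then the same sensors and losses correct $k$ outliers on $\mathbb R^r$ with no constraint.*

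*Proof.* Let $|E|\le k$, and let $f$ be affine with unit gradient $u$. Choose $x\in\Omega$ with $h:=f(x)\ne0$. The mirror image $x':=x-2hu$ satisfies
$$\|p-x'\|^2-\|p-x\|^2=4hf(p).\tag{4.1}$$
Let the sensors in $E$ report their distances to $x'$. With $b_i=a_i$ we get
$$0<\Phi(R_{x'})-\Phi(R_x)=4|h|\,m_E(f).$$
Now apply (2.3) and Lemma 2.4, Item 1. □

### 4.1 Outliers That Escape Removal

This argument uses outliers of both signs, whereas those in the experiments of [14] are all long. Also, the removal procedure [14, Algorithm 3.2] does not need an exact fit. It needs only that the outliers have large residuals. The next theorem addresses both points. Its constant is the quarter of [7]. What is new is that the failure occurs at every source in spite of the constraint, with long outliers only, and leaves no residual at any outlier.

**Theorem 4.2.** *Consider the original model. Let $n/4<k\le n/2$, and suppose that no hyperplane contains $n-2k+2$ sensors. Then there are two parallel hyperplanes, at distance $\Delta>0$, such that the following hold for every source $x$.*

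1. *Let $x'$ be the mirror image of $x$ in a suitable one of the two hyperplanes. There are data with at most $k$ outliers, all long and all reporting their distance to $x'$, for which*
$$\Phi(R_x)-\Phi(R_{x'})\ge(4k-n)\Delta^2.$$
2. *There are data with at most $k$ outliers, all long, with $\sum_ie_i\ge(4k-n)\Delta^2$, for which every minimizer has zero residual at every outlier. On these data, [14, Algorithm 3.2] removes none of the outliers.*

*Proof.* For a unit vector $u$, let $s(u)$ be the $k$th smallest of the numbers $u^Tp^i$. Put $f^u(p):=u^Tp-s(u)$. The function
$$\Gamma(u):=2\operatorname{top}_k(f^u_i)-\sum_i|f^u_i|$$
is continuous. Sort the sensors by $u^Tp^i$. Let $A$ be the first $k$, let $C$ be the last $k$, and let $B$ be the rest. For either sign,
$$\Gamma(\pm u)=\sum_{i\in A\cup C}f_i^{\pm u}-\sum_{i\in B}f_i^{\pm u}.$$
The sum $f^u+f^{-u}$ is a constant $\Delta(u)$. It is positive, since otherwise $n-2k+2$ sensors would lie on a hyperplane. It follows that
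$$\Gamma(u)+\Gamma(-u)=(4k-n)\Delta(u).$$
The unit sphere is connected, so some $u$ has $\Gamma(u)=\Gamma(-u)$. Fix this $u$, let $\Delta:=\Delta(u)$, and take the hyperplanes $f^u=0$ and $f^{-u}=0$.

Given $x$, we may assume that $h:=f^u(x)\ge\Delta/2$, after exchanging $u$ and $-u$ if necessary. Let the sensors in $C$ report their distances to $x':=x-2hu$. By (4.1) their errors are nonnegative, and
$$\Phi(R_x)-\Phi(R_{x'})=4h\,\Gamma(u)\ge(4k-n)\Delta^2.$$
This proves Item 1.

For Item 2, let $y$ be these data and put $\bar y_i:=\|p^i-x\|^2$. The objective $\Phi$ is coercive, so its set of minimizers is nonempty and compact. Among them, choose $\hat R$ to maximize
$$\Lambda(R):=\sum_{i\in C}\big|y_i-\max(q_R(p^i),\bar y_i)\big|.$$
Define new data by $y_i':=\max(q_{\hat R}(p^i),\bar y_i)$ for $i\in C$, and $y'_i:=\bar y_i$ otherwise. Let $\Phi'$ be their objective. The triangle inequality gives
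$$\Phi(R)\le\Phi'(R)+\Lambda(\hat R),\tag{4.2}$$
with equality exactly when every $y_i'$ lies between $y_i$ and $q_R(p^i)$. Equality holds at $\hat R$, because $y_i\ge\bar y_i$. Hence $\min\Phi'=\min\Phi-\Lambda(\hat R)$. Every minimizer $R$ of $\Phi'$ therefore minimizes $\Phi$ and gives equality in (4.2).

For such an $R$, apply the monotone map $\max(\cdot,\bar y_i)$, which fixes $y_i$ and $y_i'$. We find that $y_i'$ lies between $y_i$ and $\max(q_R(p^i),\bar y_i)$. Therefore
$$\Lambda(R)=\Lambda(\hat R)+\sum_{i\in C}\big|y'_i-\max(q_R(p^i),\bar y_i)\big|.$$
The sum vanishes by the choice of $\hat R$. So $q_R(p^i)=y_i'$ whenever $y'_i>\bar y_i$. Finally, (4.2) and $\Lambda(\hat R)\le\min\Phi$ give
$$\sum_i(y_i'-\bar y_i)=\Phi'(R_x)\ge\Phi(R_x)-\min\Phi\ge(4k-n)\Delta^2.$$
The algorithm discards only sensors with a nonzero residual, so it keeps every outlier. □

If $n\ge2r+2$ and no $r+1$ sensors lie on a hyperplane, we may take $k=\lfloor n/4\rfloor+1$. The outliers in Item 1 are then the echoes of the source from one flat wall. We show after Lemma 5.1 that the fraction $1/4$ cannot be lowered.

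## 5 Outliers of Prescribed Signs

We now let the source be anywhere and count long and short outliers separately. A model *corrects $(L,S)$* if it corrects, on $\mathbb R^r$, every pattern with $|E_+|\le L$ and $|E_-|\le S$. In this section $\mathcal C$ is arbitrary.

### 5.1 One Sign at a Time

**Lemma 5.1.** *Let $r\le\ell\le n/2$, and let any $r$ of the vectors $z_1,\dots,z_\ell\in\mathbb R^r$ be linearly independent. Let $a,b>0$ with $a+b=1$. Place sensors with loss $at^++bt^-$ at the points $\pm z_j$, and place the other $n-2\ell$ sensors at the origin with twice this loss. Then:*

1. *the model corrects $(L,0)$ if $L\le\ell-r$ and $L<b(n-\ell)$;*
2. *the model corrects $(0,S)$ if $S\le\ell-r$ and $S<a(n-\ell)$.*

*Proof.* Let $E=(E_+,\emptyset)$ with $|E_+|\le L$. Let $f\ne0$ be affine and put $\theta:=f(0)$. By the symmetry of the layout, (2.2) becomes
$$m_E(f)=-2a(n-\ell)\theta+\sum_{i\notin E_+}w_if_i^+=2b(n-\ell)\theta+\sum_iw_if_i^--\sum_{i\in E_+}w_if_i^+.$$
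The first expression is positive if $\theta<0$. It is also positive if $\theta=0$, since at least $r$ antipodal pairs avoid $E_+$.

If $\theta>0$, then $f(p)^+\le2\theta+f(-p)^-$ for every $p$, and $w_if_i^+=2\theta$ at the origin. The second expression is then at least $2\theta\,(b(n-\ell)-L)>0$.

All slopes are less than $2\le n/2$, so Lemma 2.4 gives Item 1. Exchanging $a$ with $b$ and $f$ with $-f$ gives Item 2. □

Positivity of the margins survives small perturbations, so the central sensors need not coincide. It also survives a common scaling of the slopes. Taking $n=2\ell\ge4r$ and $a=b$, we see that the original model corrects every number $L<n/4$ of long outliers on this layout.

**Theorem 5.2.**

1. *If a model corrects both $(L,0)$ and $(0,S)$, then $n>L+S+\max(L,S)$.*
2. *Such a model exists whenever $n\ge L+S+\max(L,S)+2r$.*

*Proof.* For Item 1, Lemma 2.3 provides slopes for which the margins of all these patterns are positive at every $f\ne0$. Suppose that $n\le2L+S$. Sort the sensors by their first coordinate $t$. Split them into consecutive, possibly empty, blocks $A,B,C$ with $|A|,|C|\le L$ and $|B|\le S$. Choose $s_1\le s_2$ so that $t\le s_1$ on $A$, $s_1\le t\le s_2$ on $B$, and $t\ge s_2$ on $C$.

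Let $g_i:=a_i$ on $A\cup C$ and $g_i:=-b_i$ on $B$. From (2.2),
$$m_{(C,\emptyset)}(t-s_1)=-\sum_ig_i(t_i-s_1),\qquad m_{(A,\emptyset)}(s_2-t)=-\sum_ig_i(s_2-t_i),\qquad m_{(\emptyset,B)}(-1)=\sum_ig_i.$$
All three are positive. But the first two, plus $s_2-s_1$ times the third, sum to zero. This contradiction shows that $n>2L+S$. By symmetry, $n>L+2S$.

For Item 2, take $\ell:=\max(L,S)+r$ in Lemma 5.1. Then $2\ell\le n$ and $L+S<n-\ell$, so suitable $a$ and $b$ exist. □

### 5.2 Both Signs at Once

We use the six-partition theorem of Buck and Buck [3], in the form stated in [4]: *for every finite, absolutely continuous measure on the plane, there are three concurrent lines that divide the plane into six sectors of equal measure.*

**Theorem 5.3.** *Let $k\ge1$.*

1. *If a model corrects $(k,k)$, then $n\ge6k+1$.*
2. *If $r=2$ and $n\ge6k+1$, then the original model corrects $(k,k)$ when the sensors form a regular $n$-gon.*

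*Proof.* Let $m(f)$ be the least margin over patterns with $|E_+|,|E_-|\le k$. Then
$$\mu(f):=m(f)+m(-f)=\sum_iw_i|f_i|-2\operatorname{top}_k(w_if_i^+)-2\operatorname{top}_k(w_if_i^-).$$

For Item 1, Lemma 2.3 and compactness give slopes and $\gamma>0$ such that $\mu(f)\ge\gamma\|\nabla f\|$ for all affine $f$. We use only functions of the first two coordinates, so we regard the sensors as points of the plane.

Suppose that $n\le6k$. Let $\tilde p^i$ be uniformly distributed on the disc of radius $\delta$ about $p^i$. Apply the six-partition theorem to the sum of these distributions. Choose nonzero affine functions $f^1,f^2,f^3$ that vanish on the three lines and sum to zero. The sectors can be labelled $K_j^\pm$, $j=1,2,3$, so that
$$\pm f^j=\tfrac12\big(|f^1|+|f^2|+|f^3|\big)\quad\text{on }K_j^\pm.\tag{5.1}$$

Let $\pi_{ij}^\pm$ be the probability that $\tilde p^i\in K_j^\pm$. These numbers lie in $[0,1]$, and $\sum_i\pi^\pm_{ij}=n/6\le k$. Hence
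$$\operatorname{top}_k\big(w_i(f^j_i)^+\big)+\operatorname{top}_k\big(w_i(f^j_i)^-\big)\ge\sum_iw_i(\pi_{ij}^+-\pi_{ij}^-)f_i^j.$$
Put $G:=\sum_j\|\nabla f^j\|>0$. By (5.1) and Jensen's inequality,
$$\sum_j(\pi_{ij}^+-\pi_{ij}^-)f^j_i\ \ge\ \frac12\,\mathbb E\sum_j|f^j(\tilde p^i)|-\delta G\ \ge\ \frac12\sum_j|f_i^j|-\delta G.$$
Together these give $\gamma G\le\sum_j\mu(f^j)\le2\delta G\sum_iw_i$. This is false for small $\delta$.

For Item 2 we have $a_i=b_i=1$. By Lemma 2.4, it suffices to show that
$$m(f)=\sum_i|f_i|-2\operatorname{top}_k(f_i^+)-2\operatorname{top}_k(f_i^-)>0\qquad\text{for }f\neq0.$$
Constants are covered by $n>2k$. Otherwise we scale so that $f_i=\theta+t_i$ with $t_i=\cos(\psi+2\pi i/n)$. Let $D_j:=\sin(j\pi/n)/\sin(\pi/n)$. Summing consecutive cosines gives
$$\cos(\pi/n)\,D_j\le\operatorname{top}_j(\pm t)\le D_j.$$

Suppose first that at least $k$ of the $f_i$ are nonnegative and at least $k$ are nonpositive. Then
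$$\operatorname{top}_k(f_i^+)+\operatorname{top}_k(f_i^-)=\operatorname{top}_k(t)+\operatorname{top}_k(-t)\le2D_k.$$
Also, $\sum_i|f_i|\ge\operatorname{top}_j(t)+\operatorname{top}_j(-t)$ for $j=\lfloor n/2\rfloor$. Using $k\le(n-1)/6$ and $n\ge7$, we obtain
$$\frac{\sin(\pi/n)}2\,m(f)\ \ge\ \cos\frac\pi n\cos\frac\pi{2n}-2\sin\Big(\frac\pi6-\frac\pi{6n}\Big)\ \ge\ \sqrt3\sin\frac\pi{6n}-\frac{5\pi^2}{8n^2}\ \ge\ \frac{0.9}n-\frac{6.2}{n^2}>0.$$

If fewer than $k$ of the $f_i$ are nonpositive, then $m(f)=(n-2k)\theta-2\operatorname{top}_k(t)$. Lower $\theta$ until the $k$th smallest value reaches zero. This decreases $m(f)$ and returns us to the first case. The remaining case follows from $m(-f)=m(f)$. □

## 6 Conclusion

For separable convex losses on squared distances, and with exact uncorrupted measurements, constraints are worth at most one dimension in the worst case. The semidefinite constraint achieves this on bounded open sets, given distant sensors and an asymmetric loss. In the plane, $3k+1$ sensors are then necessary and sufficient for $k\ge1$ outliers. The original model obtains no such gain. For $n\ge2r+2$ sensors in general position, it can be defeated at every source by echoes at just over a quarter of them. It is nevertheless optimal in the plane, on a regular polygon, against $k$ long and $k$ short outliers with an unrestricted source.

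We have not determined $\rho_3$, for which we have shown only that $1-1/\sqrt2\le\rho_3<1/3$. By Theorem 3.1, this one constant governs both the unconstrained models in the plane and the semidefinite models on bounded open sets in space.
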